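\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remarks}[theo]{Remarks}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OF}{\overline{F}}
\newcommand{\OP}{\overline{\Phi}}
\newcommand{\toP}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\prooftheo}[1]{\medskip\noindent\textsc{Proof of Theorem} \ref{#1}. }
\newcommand{\prooflem}[1]{\noindent\textsc{Proof of Lemma} \ref{#1}. }
\newcommand{\QED}{\hfill$\Box$}

\begin{document}

\begin{center}
{\bf\Large The Gumbel Law for Contracted Stationary Gaussian Sequences\\[2pt] without Decay of Correlations}

\medskip
Claude. Autonomous unpublished manuscript
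\end{center}

\noindent{\bf Abstract}: We show that the Gumbel law for maxima of randomly contracted stationary Gaussian sequences needs no decay of correlations, once the norming is computed from the Gaussian sample. The only assumption on the correlation function is $\limsup_{n\to\infty}\rho(n)<1$. The contraction factors are assumed to have no atom at their upper endpoint and a dominatedly varying tail there. Then, conditionally on the Gaussian sequence, the contracted maximum is asymptotically Gumbel and the largest values form a Poisson process. The key step is a pathwise peaks-over-threshold theorem: under the same assumption on $\rho$, the excesses of the Gaussian sample over any intermediate order statistic are asymptotically exponential. Ergodicity is not required, and the proofs use no comparison with independent variables.

\section{Introduction and Main Result}

The maximum $M_n$ of $n$ independent $N(0,1)$ random variables obeys the Gumbel law $\Lambda(x)=\exp(-e^{-x})$, that is,
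\begin{equation}\label{gumbel}
\lim_{n\to\infty}\sup_{x\in\R}\bigl|\PP(M_n\le a_nx+b_n)-\Lambda(x)\bigr|=0
\end{equation}
with $a_n=(2\ln n)^{-1/2}$ and suitable $b_n$. Let now $X=(X_i)_{i\in\Z}$ be a standard stationary Gaussian sequence (ssGs), so that $X_0$ is $N(0,1)$, and put $\rho(n)=\E(X_0X_n)$. By Berman (1964), \eqref{gumbel} remains true for $M_n=\max_{1\le i\le n}X_i$ if $\rho(n)\ln n\to0$.

Suppose that the sample is contracted to $S_1X_1,\dots,S_nX_n$, where $S,S_1,S_2,\dots$ are independent of each other and of $X$, with a common distribution function $F$ on $[0,1]$. Write $\OF=1-F$ and $M_n^*=\max_{1\le i\le n}S_iX_i$. Hashorva and Weng (2013) obtained \eqref{gumbel} for $M_n^*$ when $\OF$ lies near $1$ between two regularly varying functions and $\rho(n)(\ln n)^{1+\Delta}\to0$, with $\Delta$ depending on these functions. Point process versions are given in Hashorva et al.\ (2013).

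Without Berman's condition \eqref{gumbel} may fail, and normal or mixed limits appear; see Mittal and Ylvisaker (1975), Ho and McCormick (1999) and Li and Muirhead (2026). McCormick (1980) recovered the Gumbel law by normalising $M_n$ with the sample mean and standard deviation, provided that $\frac{\ln n}{n}\sum_{j\le n}|\rho(j)-\rho(n)|\to0$. Conditions of this kind make $\rho$ nearly constant over most lags, so that the long-range dependence acts like a single Gaussian variable added to the whole sample. A general correlation function may oscillate, may be large on a sparse set of lags, and need not tend to zero.

We prove that for contracted samples none of this matters. Throughout this section we assume only that
\begin{equation}\label{sep}
\limsup_{n\to\infty}\rho(n)<1 .
\end{equation}
For integers $k=k_n\le n$, let $Q_n$ be the $k$th largest of $X_1,\dots,X_n$, and define the exceedance counts and the mean excess by
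\[
N_n(y)=\#\{1\le i\le n: X_i>y\},\qquad A_n=\frac1k\sum_{i=1}^n(X_i-Q_n)_+ .
\]
Our first result concerns the Gaussian sample itself.

\begin{theo}\label{thPOT}
Let $X$ be a ssGs satisfying \eqref{sep}. If $k\to\infty$ and $k/n\to0$, then for every $x\in\R$
\begin{equation}\label{pot}
\frac1k\,N_n(Q_n+A_nx)\toP e^{-x},\qquad n\to\infty .
\end{equation}
With $\alpha_0=1-\limsup\rho(n)$ we have $\alpha_0-o_\PP(1)\le A_n\sqrt{2\ln(n/k)}\le 2/\alpha_0+o_\PP(1)$. If $\rho(n)\to0$, then $A_n\sqrt{2\ln(n/k)}\toP1$.
\end{theo}

A contraction with no atom at $1$ draws its maximum from the intermediate order statistics of $X$, which Theorem \ref{thPOT} describes. We impose the following condition.

\medskip\noindent{\bf Assumption A}. {\it The upper endpoint of $F$ is $1$, $\PP(S=1)=0$, and}
\[
\limsup_{t\downarrow0}\frac{\OF(1-2t)}{\OF(1-t)}<\infty .
\]

For large $n$ put $k=\lceil 1/\OF(1-1/\ln n)\rceil$, define $Q_n$ and $A_n$ with this $k$, and set
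\begin{equation}\label{Bn}
B_n=Q_n+A_n\ln\Bigl(k\int_{[0,1]}e^{-(1-s)Q_n/A_n}\,dF(s)\Bigr).
\end{equation}
Let $M_n^*=M_{n,1}^*\ge M_{n,2}^*\ge\cdots$ be the ordered contracted sample. The main result is as follows.

\begin{theo}\label{thMain}
If $X$ is a ssGs satisfying \eqref{sep} and Assumption A holds, then
\begin{equation}\label{main}
\sup_{x\in\R}\bigl|\PP(M_n^*\le A_nx+B_n\mid X)-\Lambda(x)\bigr|\toP0,\qquad n\to\infty .
\end{equation}
Moreover, the conditional law given $X$ of the point process $\{(S_iX_i-B_n)/A_n:1\le i\le n\}$ on $(-\infty,\infty]$ converges weakly, in probability, to that of a Poisson process with intensity $e^{-x}dx$. In particular, the spacings $j(M^*_{n,j}-M^*_{n,j+1})/A_n$, $j\ge1$, converge jointly in distribution to independent unit exponential variables.
\end{theo}

Thus the entire dependence structure of $X$ reaches the contracted extremes through two numbers, a location and a scale. Statistics which are invariant under affine maps, such as ratios of spacings, have the same limit law as for an independent Gaussian sample.

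Section 2 discusses the assumptions and related work, and extends both theorems to triangular arrays and homogeneous fields. Section 3 contains the proofs.

\section{Discussion and Extensions}

By Balkema and de Haan (1974) and Pickands (1975), a distribution belongs to the Gumbel max-domain of attraction exactly when its excesses over high thresholds are asymptotically exponential. Theorem \ref{thPOT} gives this property to the \emph{empirical} distribution of a ssGs. Limit theorems for intermediate order statistics of dependent sequences usually rest on mixing conditions, which tie the empirical tail to the marginal tail; see e.g.\ Watts et al.\ (1982). Under \eqref{sep} the two tails can be very different. For instance, if $\rho(n)=r\in(0,1)$ for all $n\ge1$, then $Q_n\sim\sqrt{2(1-r)\ln(n/k)}$ and $Q_n$ has fluctuations of order one. This also shows that $B_n$ in \eqref{main} cannot in general be deterministic.

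Condition \eqref{sep} holds when $\rho(n)\to0$, however slowly or irregularly. By the Riemann--Lebesgue lemma it also holds whenever the spectral measure has a non-zero absolutely continuous part. Assumption A holds if $\OF$ is regularly varying at $1$ with index $\gamma>0$, in particular for all Beta distributions. Karamata's Abelian theorem then gives
\[
B_n=Q_n+A_n\ln\bigl(\Gamma(1+\gamma)(A_n\ln n/Q_n)^\gamma\bigr)+o_\PP(A_n).
\]

The idea that random selection can produce Poisson extremes from a correlated Gaussian field appears in the spin glass literature. Ben Arous et al.\ (2008) proved this for sparse random subsets of the hypercube, on which the correlations are negligible. Concetti and Franchini (2026) treated exponentially large subsets for a linear Hamiltonian, with a random centring. For general Gaussian fields whose maximum is to first order as large as possible, Chatterjee et al.\ (2013) estimated the size of level sets on a logarithmic scale. In \eqref{pot} the counts are needed up to a factor $1+o(1)$, and no model for the correlations is available.

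Our arguments allow the Gaussian vector to change with $n$. Let $(X_1,\dots,X_n)$ be Gaussian with $N(0,1)$ components and correlations $r_{ij}=r_{ij}^{(n)}$. Call it \emph{stationary} if it is a segment of a ssGs, which may depend on $n$. Call it \emph{homogeneous} if its law is invariant under a transitive group of permutations of the indices; stationary fields on discrete tori of any dimension are examples. Condition \eqref{sep} is replaced by the following one.

\medskip\noindent{\bf Assumption B}. {\it We have $k/n\to0$, and there are constants $0<\alpha\le1\le\bar\alpha\le2$ and integers $D=D_n=o(k)$ such that, for each $i$, the inequalities $\alpha\le1-r_{ij}\le\bar\alpha$ fail for at most $D$ indices $j$.}

\medskip
These indices $j$ are called exceptional for $i$. One of them is $i$, so that $k\to\infty$. The upper inequality is void for $\bar\alpha=2$.

\begin{theo}\label{thArr}
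Consider stationary or homogeneous Gaussian vectors, with $n\to\infty$ along any sequence.

(a) Under Assumption B, \eqref{pot} holds and $\alpha-o_\PP(1)\le A_n\sqrt{2\ln(n/k)}\le\bar\alpha/\alpha+o_\PP(1)$. In the homogeneous case $\beta_nA_n\toP1$ for some constants $\beta_n$.

(b) If Assumption A holds, and Assumption B holds with $k=\lceil 1/\OF(1-1/\ln n)\rceil$, then all conclusions of Theorem \ref{thMain} hold.
\end{theo}

The proof plays two opposite convexity properties against each other. Gaussian smoothing shows that $y\mapsto N_n(y)$ is asymptotically log-convex near $Q_n$. On the other hand, Pr\'ekopa's theorem, applied after an auxiliary Bernoulli contraction, bounds the expected counts by an exponential function on the whole line. A log-convex function lying below an exponential is itself exponential. For homogeneous vectors the bound takes the following form, which requires neither Assumption B nor a limit.

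\begin{theo}\label{thIneq}
Let $(X_1,\dots,X_n)$ be homogeneous and let $\#\{j:r_{1j}=1\}\le k\le n$. Then there is a constant $\beta\ge0$, depending on $k$ and on the correlations, such that
\begin{equation}\label{ineq}
\E\,N_n(Q_n+t)\le 32\,k\,e^{-\beta t}\qquad\text{for all }t\in\R .
\end{equation}
\end{theo}

A segment of a stationary sequence is not homogeneous in general. Its large values may accumulate near one end, and the exponent $\beta$ may then depend on the position. Lemmas \ref{lePairs} and \ref{leLoc} resolve this difficulty.

\begin{remarks}
i) \emph{Condition \eqref{sep} cannot be replaced by ergodicity.} Let $S$ be uniform. If $X$ is periodic and $\max_iX_i>0$, then $n(\max_iX_i-M_n^*)$ is, given $X$, asymptotically exponential. So for large $n$ the conditional law of $M_n^*$ is at Kolmogorov distance more than an absolute constant $c>0$ from every Gumbel law. Now let $\rho(n)=\E\cos(n\Theta)$ with $\Theta=2\pi\sum_j\varepsilon_j/p_j$, where the $\varepsilon_j$ are independent and uniform on $\{0,1\}$ and the $p_j$ are increasing positive powers of $3$. The spectral measure has no atoms, hence $X$ is ergodic. Truncating the sum after $j$ terms gives a periodic ssGs. Choose $n_j\ge j$ such that for this sequence the above distance exceeds $c$ with probability more than $1/3$. The distance is a continuous function of $(X_1,\dots,X_{n_j})$ where the maximum is positive. Hence the same holds for $X$ if $p_{j+1}$ is large enough. Consequently \eqref{main} fails for every norming determined by $X$.

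ii) \emph{The contraction is needed in Theorem \ref{thArr}(b).} Let $n=m(m+1)$ and $X_i=(\xi_{i\bmod m}+\eta_{i\bmod (m+1)})/\sqrt2$, with independent $N(0,1)$ variables $\xi_a,\eta_b$. This vector is stationary and $r_{ij}\le1/2$ for $i\ne j$, so the theorem applies. The sample consists of all sums $(\xi_a+\eta_b)/\sqrt2$. With probability bounded away from zero, its four largest values are formed from the two largest $\xi$'s and the two largest $\eta$'s. The first and third spacings are then equal. Hence for $S\equiv1$ no norming, random or not, gives the Poisson limit.

iii) Hashorva and Weng (2013) also allow an atom at $1$, as well as tails which oscillate between two powers without being dominatedly varying. Such $F$ are not covered here. We also leave open whether $A_n$ is equivalent to a deterministic sequence for every ssGs satisfying \eqref{sep}.
\end{remarks}

\section{Proofs of the Main Results}

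We mostly omit the index $n$ and write $T=\{1,\dots,n\}$. Intervals of indices are sets of consecutive integers, and $\OP$ is the standard normal survival function. For $x\in\R^m$ let $R_i(x)=\#\{j\ne i:x_j\ge x_i\}$. The $l$th largest coordinate has $R_i\ge l-1$. Therefore, for integers $K\ge1$ and $p\in(0,1)$,
\begin{equation}\label{rank}
\#\{i:R_i(x)<K\}\le K,\qquad \sum_{i}(1-p)^{R_i(x)}\le 1/p .
\end{equation}
We use the theorem of Pr\'ekopa (1973): if $f(x,t)$ is log-concave on $\R^m\times\R$, then $t\mapsto\int f(x,t)\,dx$ is log-concave.

Being among the $k$ largest components is not a convex event, whereas being the largest component of a subsample is. The first lemma passes from one to the other.

\begin{lem}\label{leConc}
Let $(\xi_j)_{j\in W}$ be a finite Gaussian vector, $R(t)=\#\{j:\xi_j\le t\}$, $k\ge1$ and $p=1/(8k)$. If $f(t)=\PP(R(t)<k)$ is positive for all $t$, then there is $\beta\in[0,\infty)$ such that
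\[
f(t)\le4\psi\,e^{-\beta t}\quad\text{for all }t\in\R,\qquad\text{where }\psi=\E(1-p)^{R(0)} .
\]
\end{lem}

\prooflem{leConc}
Let $\omega\subset W$ contain each index independently with probability $p$, independently of $\xi$, and put
\[
g_\omega(t)=\PP(\xi_j>t\text{ for all }j\in\omega\mid\omega).
\]
Write $\xi$ as an affine image of a standard normal vector $x$. The constraints define a convex set of pairs $(x,t)$, so each $g_\omega$ is log-concave.

Since $\E g_\omega(0)=\psi$, we have $\PP(g_\omega(0)>2\psi)\le1/2$. Further, $g_\omega(t)\ge f(t)-e_\omega(t)$ with
\[
e_\omega(t)=\PP(R(t)<k,\ \xi_j\le t\text{ for some }j\in\omega\mid\omega),\qquad \E e_\omega(t)\le(k-1)pf(t)<f(t)/8 .
\]
Hence $\PP(g_\omega(t)<f(t)/2)<1/4$. Given $s<0<t$, there is thus a set $\omega$ with $g_\omega(0)\le2\psi$, $g_\omega(s)\ge f(s)/2$ and $g_\omega(t)\ge f(t)/2$. Log-concavity of this $g_\omega$ yields
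\[
f(s)^{t/(t-s)}f(t)^{-s/(t-s)}\le4\psi .
\]
With $\phi=\ln(f/(4\psi))$ this reads $\phi(s)/|s|\le-\phi(t)/t$. So $\beta=\sup_{s<0}\phi(s)/|s|$ is finite, and $\phi(t)\le-\beta t$ for all $t\ne0$. The case $t=0$ follows because $f$ is non-increasing. Finally $\beta\ge0$, since $f(s)\to1$ as $s\to-\infty$. \QED

\medskip
We apply the lemma to $\xi_j=X_i-X_j$, $j\ne i$. Here $\xi_j$ is the sum of $(1-r_{ij})X_i$ and a variable independent of $X_i$. Hence $f$ is positive as soon as fewer than $k$ of the indices $j\ne i$ have $r_{ij}=1$. Since fewer than $k$ components exceed $Q$, we have for every $t\in\R$
\begin{equation}\label{incl}
\{X_i>Q+t\}\subset\bigl\{\#\{j\in T\setminus\{i\}:X_i-X_j\le t\}<k\bigr\}.
\end{equation}

\prooftheo{thIneq}
By homogeneity, $f$ and $\psi$ in Lemma \ref{leConc} are the same for all $i$, and $n\psi\le8k$ by \eqref{rank}. Summing over $i$ in \eqref{incl} gives \eqref{ineq}. \QED

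\medskip
From now on Assumption B is in force and $n$ is so large that $D\le k/3$. For $U\subset T$ put
\[
u=\sqrt{2\ln(n/k)}\to\infty,\qquad L_U(t)=\frac1k\#\{i\in U:X_i>Q+t/u\},\qquad L=L_T .
\]
Almost surely $X_i=X_j$ only if $r_{ij}=1$, so that $1-D/k\le L(0)\le1$. The next three lemmas need neither stationarity nor homogeneity.

\begin{lem}\label{leApr}
For $t\ge0$ and $q>0$,
\begin{align}
\E L(-t)&\le\min\Bigl\{1+2\exp\Bigl(\frac t\alpha+\frac{t^2}{2\alpha^2u^2}\Bigr),\ 3\exp\Bigl(\frac{2t}{\alpha^2}\Bigr)\Bigr\},\label{below}\\
\E\bigl(L(t)\,\I(Q\ge qu)\bigr)&\le2e^{-qt/\bar\alpha}.\label{above}
\end{align}
Moreover $\PP(qu\le Q\le u)\to1$ for every $q<\alpha$.
\end{lem}

\prooflem{leApr}
Let $r_i=(r_{ij})_{j\in T}$. For Borel sets $E\subset\R^n$ and $s\in\R$, the Cameron--Martin formula reads
\[
\PP(X+sr_i\in E)=\E\bigl(e^{sX_i-s^2/2}\,\I(X\in E)\bigr).
\]
The shift by $sr_i$ changes $X_i-X_j$ by $s(1-r_{ij})$. Let $s\ge0$ and suppose that $Q-\alpha s<X_i\le y$. If $j$ is not exceptional for $i$ and the $j$th coordinate of $X+sr_i$ is at least the $i$th, then $X_j>Q$. Hence $R_i(X+sr_i)<k+D\le2k$, while the $i$th coordinate is at most $y+s$. Summing over $i$ and using \eqref{rank}, we obtain
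\begin{equation}\label{strip}
\E\,\#\{i:Q-\alpha s<X_i\le y\}\le2k\,e^{sy+s^2/2}.
\end{equation}
Take $y=u$ and $s=t/(\alpha u)$. Since $n\OP(u)\le k$, this gives the first bound in \eqref{below}. The second follows from the first if $t\le u^2$, and from $L\le n/k=e^{u^2/2}$ otherwise.

Similarly, if $X_i>Q+\bar\alpha s$ and $Q\ge qu$, then $R_i(X-sr_i)<2k$ and the $i$th coordinate of $X-sr_i$ is at least $qu$. This event therefore has probability at most $e^{-squ}\PP(R_i(X)<2k)$. The choice $s=t/(\bar\alpha u)$ gives \eqref{above}.

Next, $\PP(Q>u)\le n\OP(u)/k\le1/u$. Let $\max(q,0)<q'<\alpha$ and $s=q'u/\alpha$. For fixed $y>0$ the right-hand side of \eqref{strip} is $o(n)$. With probability at least $1-2/y^2$, at least $n/2$ of the $X_i$ lie in $[-y,y]$. Hence $\limsup\PP(Q<q'u-y)\le2/y^2$. Letting $y\to\infty$ shows that $\PP(Q<qu)\to0$. \QED

\medskip
In particular $L(t)$ is tight for each $t\in\R$, and for each $\delta>0$
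\begin{equation}\label{small}
\lim_{t\to\infty}\limsup_{n\to\infty}\PP(L(t)>\delta)=0 .
\end{equation}

The next proof splits off a small independent copy of the field. This device was used for the planar free field by Biskup and Louidor (2016); see also Ruzmaikina and Aizenman (2005) for the link between independent increments and mixtures of exponential intensities. Here the increments of the relevant points may be strongly correlated. We remove their common part by a projection, in the spirit of the Dovbysh--Sudakov representation (see Panchenko (2013)).

\begin{lem}\label{leConv}
For all $t\in\R$ and $h>0$, with the maximum taken over all intervals $U\subset T$,
\[
\max_U\bigl(L_U(t)^2-L_U(t-h)L_U(t+h)\bigr)_+\toP0 .
\]
\end{lem}

\prooflem{leConv}
Fix $\lambda>0$ and $\delta\in(0,1)$. We may assume that
\[
X_i=\sqrt{1-\lambda^2/u^2}\;X_i'+\frac\lambda u\langle g,v_i\rangle ,
\]
where $X'$ is a copy of $X$, $g$ is an independent standard normal vector in $\R^n$, and $\langle v_i,v_j\rangle=r_{ij}$. Let $Q'$ be the $k$th largest component of $X'$, and put
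\[
x_i=u\sqrt{1-\lambda^2/u^2}\,(X_i'-Q'),\qquad z_i=x_i+\lambda\langle g,v_i\rangle .
\]
If $z_*$ is the $k$th largest of the $z_i$, then $kL_U(s)=\#\{i\in U:z_i>z_*+s\}$ for all $s$.

\emph{Step 1: only $O(k)$ indices matter.} By \eqref{small}, applied with $2k$ in place of $k$, the $2k$th largest of the $x_i$ is bounded below in probability. Among the $2k$ indices with the largest $x_i$, more than $k$ satisfy $\langle g,v_i\rangle<-y$ with probability at most $2\OP(y)$. Hence $z_*$ is bounded below in probability. By \eqref{below} there is $C=C(\alpha)$ such that $\E\#\{i:x_i\ge-m\}\le ke^{Cm}$ for all $m\ge1$ and large $n$. So for integers $K\ge1$
\[
\E\,\#\{i:x_i<-K,\ z_i>-K/2\}\le k\sum_{m\ge K}e^{C(m+1)}\,\OP\Bigl(\frac m{2\lambda}\Bigr),
\]
and the series tends to $0$ as $K\to\infty$. Let $I=\{i:x_i\ge-K\}$. We can choose $K$, and then $K'$, such that for large $n$, with probability at least $1-\delta$,
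\begin{equation}\label{good}
z_*+t-h\ge-K/2,\qquad\#\{i\notin I:z_i>-K/2\}\le\delta k,\qquad|I|\le K'k .
\end{equation}

\emph{Step 2: removing the common part.} Condition on $X'$ and assume that $|I|\le K'k$. Put $\sigma=\sqrt\alpha/2$, and choose integers $d=d_n\to\infty$ with $(3/\sigma)^dD=o(k)$. The matrix $\sum_{i\in I}v_iv_i^{\top}$ has trace $|I|$. Let $E$ be the span of $d$ leading eigenvectors, and let $w_i$ be the projection of $v_i$ on $E^\perp$. The remaining eigenvalues are at most $|I|/d$, and the sum of their squares is $\sum_{i,j\in I}\langle w_i,w_j\rangle^2$. This sum is therefore at most $|I|^2/d$, and
\begin{equation}\label{HS}
\sum_{i,j\in I}|\langle w_i,w_j\rangle|\le|I|^2/\sqrt d .
\end{equation}
Cover the unit ball of $E$ by at most $(3/\sigma)^d$ balls of radius $\sigma$. If $|w_i|,|w_j|<\sigma$ and the projections of $v_i,v_j$ on $E$ lie in the same ball, then $2(1-r_{ij})=|v_i-v_j|^2<8\sigma^2=2\alpha$, so $j$ is exceptional for $i$. Hence $I^*=\{i\in I:|w_i|\ge\sigma\}$ satisfies $|I\setminus I^*|\le(3/\sigma)^dD=o(k)$.

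\emph{Step 3: a law of large numbers.} Condition also on the projection of $g$ on $E$. The $z_i$ are now jointly normal, with some means $m_i$ and with covariances $\lambda^2\langle w_i,w_j\rangle$. Consider
\[
G_U(y)=\frac1k\#\{i\in U\cap I^*:z_i>y\}\quad\text{and its mean}\quad
\overline G_U(y)=\frac1k\sum_{i\in U\cap I^*}\OP\Bigl(\frac{y-m_i}{\lambda|w_i|}\Bigr).
\]
For two jointly normal variables with correlation $r$, the covariance of any two exceedance indicators is at most $(2\pi)^{-1}\arcsin|r|\le|r|$ in modulus. By \eqref{HS}, the conditional variance of $G_U(y)$ is at most $K'^2/(\sigma^2\sqrt d)$, which tends to $0$.

Cut $T$ into intervals containing at most $\delta k$ points of $I^*$ each, and cut $[-\infty,\infty]$ into intervals on which the continuous function $\overline G_T$ varies by at most $\delta$. The numbers of pieces can be bounded in terms of $K'$ and $\delta$. Apply Chebyshev's inequality on this finite grid, and use monotonicity in $U$ and $y$. It follows that $|G_U(y)-\overline G_U(y)|\le4\delta$ for all intervals $U$ and all $y$, with conditional probability tending to $1$ uniformly. Together with \eqref{good} this shows that for large $n$, with probability at least $1-2\delta$,
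\begin{equation}\label{approx}
|L_U(s)-\overline G_U(z_*+s)|\le6\delta\qquad\text{for all intervals $U$ and all }s\ge t-h .
\end{equation}

\emph{Step 4: convexity.} The function $e^{x^2/2}\OP(x)=(2\pi)^{-1/2}\int_0^\infty e^{-xz-z^2/2}dz$ is log-convex. Hence $\OP(x)^2\le e^{a^2}\OP(x-a)\OP(x+a)$ for all $x,a$. By the Cauchy--Schwarz inequality,
\[
\overline G_U(y)^2\le e^{h^2/(\lambda\sigma)^2}\,\overline G_U(y-h)\,\overline G_U(y+h).
\]
So \eqref{approx} implies, for all intervals $U$,
\[
(L_U(t)-6\delta)_+^2\le e^{h^2/(\lambda\sigma)^2}(L_U(t-h)+6\delta)(L_U(t+h)+6\delta).
\]
The three values of $L_U$ are bounded by $L(t-h)$, which is tight and whose law does not depend on $\lambda$ or $\delta$. Letting $\lambda\to\infty$ and $\delta\to0$ completes the proof. \QED

\begin{lem}\label{leRig}
Let $U=U_n\subset T$ be random intervals and let $\zeta_n\ge0$ be random variables. Suppose that $\E(L_U(t)e^{\zeta_nt})\le C$ for some constant $C$, all large $n$ and all $t\in\R$. Then for every rational $t$
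\[
\bigl(L_U(t)-L_U(0)e^{-\zeta_nt}\bigr)\,\I(L_U(0)\ge1/2)\toP0 .
\]
\end{lem}

\prooflem{leRig}
By tightness, every subsequence has a further subsequence along which $(\zeta_n,(L_U(t))_{t\in\mathbb Q})$ converges in law in $[0,\infty]\times[0,\infty)^{\mathbb Q}$ to some $(\zeta,\ell)$. By Skorokhod's representation we may take the convergence to be almost sure. Lemma \ref{leConv} gives $\ell(t)^2\le\ell(t-h)\ell(t+h)$ for all rational $t,h$. So either $\ell\equiv0$, in which case the indicator eventually vanishes, or $\ell$ is positive everywhere.

On the latter event Fatou's lemma shows that $\zeta<\infty$ almost surely, and that $\chi(t)=\ell(t)e^{\zeta t}$ satisfies $\E(\chi(t)\,\I(\ell(0)>0))\le C$. A second application gives $\liminf_{m\to\infty}(\chi(m)+\chi(-m))<\infty$ almost surely on this event. The function $\ln\chi$ is midpoint convex on $\mathbb Q$, hence convex on $\mathbb Q$. Being bounded above along sequences tending to $+\infty$ and to $-\infty$, it is constant. Thus $\ell(t)=\ell(0)e^{-\zeta t}$, which proves the claim. \QED

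\medskip
For homogeneous vectors this lemma applies with $U=T$. For stationary ones we first have to locate the large values. We slide the observation window, as Samorodnitsky and Shen (2013) did in their study of the location of the supremum. Say that $j$ is \emph{$K$-top} in an interval $V\ni j$ if $\#\{l\in V:X_l\ge X_j\}\le K$. An interval has at most $K$ such points, and the property passes to subintervals containing $j$.

\begin{lem}\label{lePairs}
Let $(X_i)_{i\in\Z}$ be any stationary sequence, $K\ge1$ an integer and $0<\theta\le1/2$. Let $\Pi$ be the number of pairs $(i,j)\in T^2$ such that $i\le\theta j$, $X_i>X_j$ and $j$ is $K$-top in $T$. Then $\E\Pi\le9\theta K^2$.
\end{lem}

\prooflem{lePairs}
Consider first the pairs with $j\le n'=\lfloor n/2\rfloor$. Shifting $j$ to the origin, we see that their expected number is
\[
\E\sum_{j=1}^{n'}\I\bigl(0\text{ is $K$-top in }[1-j,n-j]\bigr)\,\#\{l:1\le j-l\le\theta j,\ X_{-l}>X_0\}.
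\]
Let $J$ be the largest $j\le n'$ such that $0$ is $K$-top in $[1-j,n']$, with $J=0$ if there is none. Only $j\le J$ contribute. Fewer than $K$ indices $l\in[1,J-1]$ satisfy $X_{-l}>X_0$, and each is counted for at most $\theta J$ values of $j$. Moreover,
\[
\E J=\sum_{j=1}^{n'}\PP(0\text{ is $K$-top in }[1-j,n'])\le\sum_{j=1}^{n'}\PP(j\text{ is $K$-top in }[1,n'])\le K .
\]
So these pairs contribute at most $\theta K^2$.

The remaining pairs have $j>n/2$ and $i\le l:=\lfloor\theta n\rfloor$, and we may assume that $l\ge1$. Let $m=\lfloor1/(2\theta)\rfloor$. For $0\le a<m$ let $T_a=T+al$, and let $P_a$ be the set of pairs $(i,j)$ with
\[
al<i\le(a+1)l,\qquad n/2+al<j\le n+al,\qquad X_i>X_j,\qquad j\text{ is $K$-top in }T_a .
\]
The sets $P_a$ are disjoint, because $i$ determines $a$. Since $ml\le n/2$, for $a\le a'$ the first coordinates of $P_{a'}$ lie in $T_a$, and the second coordinates of $P_a$ lie in $T_{a'}$. If the union of the $P_a$ is not empty, choose $a^*$ and $(i^*,j^*)\in P_{a^*}$ with $X_{j^*}$ minimal.

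Every first coordinate in $\bigcup_{a\ge a^*}P_a$ lies in $T_{a^*}$ and has a value above $X_{j^*}$. There are at most $K$ of them, and each has at most $K$ partners. Every second coordinate in $\bigcup_{a<a^*}P_a$ lies in $T_{a^*}$ and has a value at least $X_{j^*}$, so there are at most $K$ of these too. If such a $j$ first occurs in $P_a$, then all its partners lie in $T_a$ and have values above $X_j$, so it has at most $K$ partners. Hence $\sum_a|P_a|\le2K^2$. By stationarity $\E|P_0|\le2K^2/m\le8\theta K^2$. \QED

\medskip
For an integer $H\ge1$ define the intervals
\[
U_m=\{i\in T:|\kappa(i)-m|\le H\},\quad m\in\Z,\qquad\text{where }\kappa(i)=\ln\frac{i}{n+1-i}.
\]
Let $\mu\in T$ be the lower median of $\{i\in T:X_i>Q\}$, and put $m^*=\lfloor\kappa(\mu)\rfloor$.

\begin{lem}\label{leLoc}
In the stationary case, for all $t\in\R$ and $\delta>0$,
\[
\lim_{H\to\infty}\limsup_{n\to\infty}\PP\bigl(L(t)-L_{U_{m^*}}(t)>2\delta\bigr)=0 .
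\]
\end{lem}

\prooflem{leLoc}
By monotonicity we may assume that $t\le0$ and $\delta\le1/3$. On the event in question there are intervals $V$ and $V'$ with
\[
L_V(t)\ge\delta,\qquad L_{V'}(t)\ge\delta,\qquad\kappa(\min V')-\kappa(\max V)\ge H-1 .
\]
Indeed, one of them can be taken to be a component of $T\setminus U_{m^*}$, and the other to be $[1,\mu]$ or $[\mu,n]$. With $\theta=e^{-(H-1)/2}$, the last inequality implies that $\max V\le\theta\min V'$ or $n+1-\min V'\le\theta(n+1-\max V)$. Time reversal preserves the law of $X$ and interchanges these two cases. It thus suffices to bound the probability of the event $\mathcal E$ that some intervals $V,V'$ satisfy $L_V(t)\ge\delta$, $L_{V'}(t)\ge\delta$ and $\max V\le\theta\min V'$.

Fix $\varepsilon>0$. By \eqref{small}, tightness and Lemma \ref{leConv}, there are $s>0$ and an integer $C$, neither depending on $H$, such that for large $n$, with probability at least $1-\varepsilon$,
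\[
L(s)\le\delta/2,\qquad L(2t-s)\le C,\qquad L_U(t)^2\le L_U(s)L_U(2t-s)+\delta^2/2\ \text{ for all intervals }U .
\]
If $\mathcal E$ also occurs, then at least $\delta^2k/(2C)$ indices $i\in V$ have $X_i>Q+s/u$, and at least $\delta k/2$ indices $j\in V'$ have $Q+t/u<X_j\le Q+s/u$. The latter are $Ck$-top in $T$, because $L(t)\le C$. So $\Pi\ge\delta^3k^2/(4C)$ in Lemma \ref{lePairs} with $K=Ck$. For large $H$, Markov's inequality gives
\[
\limsup_{n\to\infty}\PP(\mathcal E)\le\varepsilon+36\,\theta\,C^3/\delta^3 .
\]
Let $H\to\infty$ and then $\varepsilon\to0$. \QED

\prooftheo{thArr}
(a) Put $\zeta=\ln L(-1)$, which is tight. We first show that for rational $t$
\begin{equation}\label{expo}
L(t)-e^{-\zeta t}\toP0 .
\end{equation}
In the homogeneous case, let $\beta_n$ be given by Theorem \ref{thIneq} and apply Lemma \ref{leRig} with $U=T$ and $\zeta_n=\beta_n/u$. This gives $\zeta-\beta_n/u\toP0$ and \eqref{expo}.

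In the stationary case, let $p=1/(8k)$ and define for integers $a,b\ge1$
\[
\psi(a,b)=\E\,(1-p)^{\#\{j\ne0\,:\,-a<j<b,\ X_j\ge X_0\}} .
\]
This is non-increasing in $a$ and $b$. By stationarity and \eqref{rank}, $\sum_{a+b=l}\psi(a,b)\le8k$ for every $l$. Fix $H$ and an integer $q\ge e^{2H}$. For non-empty $U_m$ put $a_m=\min U_m$ and $b_m=n+1-\max U_m$. Let $\beta_{n,m}$ be the constant of Lemma \ref{leConc} for the variables $X_0-X_j$ with $-a_m<j<b_m$, $j\ne0$. If $i\in U_m$, then $i+j\in T$ for all these $j$. Also $a_m\ge i/q$ and $b_m\ge(n+1-i)/q$, because $\kappa$ varies by at most $2H$ on $U_m$. By \eqref{incl} and stationarity, for $i\in U_m$ and $t\in\R$,
\[
\PP(X_i>Q+t)\,e^{\beta_{n,m}t}\le4\psi(a_m,b_m)\le4\psi\bigl(\lceil i/q\rceil,\lceil(n+1-i)/q\rceil\bigr).
\]
As $i$ runs through $T$, the sum of the last two arguments takes at most two values, and each pair of arguments occurs at most $q$ times. Each $i$ lies in at most $2H+1$ of the $U_m$. Therefore
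\[
\E\sum_mL_{U_m}(t)\,e^{\beta_{n,m}t/u}\le64\,q\,(2H+1),\qquad t\in\R .
\]
So Lemma \ref{leRig} applies to $U=U_{m^*}$ and $\zeta_n=\beta_{n,m^*}/u$. Using it at $t$ and at $-1$ to eliminate $\zeta_n$, we find that on the event $\{L_U(0)\ge1/2\}$
\[
L_U(t)=L_U(0)^{1+t}L_U(-1)^{-t}+o_\PP(1).
\]
Now let $H\to\infty$. Lemma \ref{leLoc}, the tightness of $L(-1)$ and $L(0)\to1$ give \eqref{expo}.

In both cases \eqref{expo} holds locally uniformly in $t\in\R$, because $L$ is monotone and $\zeta$ is tight. By Lemma \ref{leApr} and Fatou's lemma, every distributional limit point $\zeta_\infty$ of $\zeta$ satisfies
\[
\E e^{\zeta_\infty t}\le1+2e^{t/\alpha},\qquad\E e^{-\zeta_\infty t}\le2e^{-\alpha t/\bar\alpha},\qquad t\ge0 .
\]
Hence $\alpha/\bar\alpha\le\zeta_\infty\le1/\alpha$ almost surely. We have $uA=\int_0^\infty L(t)\,dt$, and \eqref{above} controls the tail of this integral. So $uA-1/\zeta\toP0$, which proves the assertions on $A$. Finally $N(Q+Ax)/k=L(uAx)\toP e^{-x}$, locally uniformly in $x$.

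\medskip
(b) Iterating the bound in Assumption A, we find $C,\gamma>0$ such that $\OF(1-zt)\le Cz^\gamma\,\OF(1-t)$ for all $z\ge1$ and $t>0$. In particular $k=O((\ln n)^\gamma)$ and $u^2\sim2\ln n$. Let $\nu_n$ be the image of the measure $k\,dF(s)$ under the map $z=(1-s)\ln n$. By the choice of $k$,
\begin{equation}\label{nu}
\nu_n([0,1))\ge1,\qquad\nu_n([0,z))\le2Cz^\gamma,\quad z\ge1 .
\end{equation}
Put $\vartheta=Q/(A\ln n)$ and $J=\int e^{-\vartheta z}\,d\nu_n(z)$, so that $B=Q+A\ln J$. By part (a), Lemma \ref{leApr} and \eqref{nu}, there are events $\Omega_n$, determined by $X$ and of probability tending to $1$, on which $\alpha u/2\le Q\le u$ and on which $uA$, $\vartheta$ and $J$ lie in a fixed compact subset of $(0,\infty)$. We work on $\Omega_n$.

Fix $x\in\R$, and let $y=B+Ax$, which is positive for large $n$. Put $\pi_i(x)=\PP(S_iX_i>y\mid X)$. With $s=1-z/\ln n$ and $N(y/0)=0$,
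\[
\sum_{i=1}^n\pi_i(x)=\int\frac{N(y/s)}k\,d\nu_n(z).
\]
For fixed $Z$ we have $(y/s-Q)/A=x+\ln J+\vartheta z+o(1)$, uniformly in $z\le Z$. By part (a), the integral over $[0,Z]$ equals
\[
e^{-x}J^{-1}\int_{[0,Z]}e^{-\vartheta z}\,d\nu_n(z)+o_\PP(1).
\]
For all $z$ we have $y/s\ge y(1+z/\ln n)\ge Q+(c_1z-c_2)/u$, with constants $c_1,c_2>0$. For $Z\ge c_2/c_1$, \eqref{above} shows that the integral over $(Z,\infty)$, multiplied by $\I(\Omega_n)$, has mean at most
\[
2\int_{(Z,\infty)}e^{-\alpha(c_1z-c_2)/(2\bar\alpha)}\,d\nu_n(z).
\]
By \eqref{nu}, this bound and $\int_{(Z,\infty)}e^{-\vartheta z}d\nu_n(z)$ tend to $0$ as $Z\to\infty$, uniformly in $n$. Hence $\sum_i\pi_i(x)\toP e^{-x}$.

Next, \eqref{above} with $t=u$ gives $\PP(\{M_n>Q+1\}\cap\Omega_n)\le2ke^{-\alpha u/(2\bar\alpha)}\to0$. Thus $y/M_n\toP1$. As $F$ has no atom at $1$, it follows that $\max_i\pi_i(x)=\OF(y/M_n)\toP0$.

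Every subsequence has a further subsequence along which these two limits hold almost surely for all rational $x$. Given $X$, the points $\eta_i=(S_iX_i-B)/A$ are independent. So along this subsequence, almost surely, for every continuous $f\ge0$ with compact support in $(-\infty,\infty]$,
\[
\E\bigl(e^{-\sum_if(\eta_i)}\mid X\bigr)=\prod_{i=1}^n\Bigl(1-\E\bigl(1-e^{-f(\eta_i)}\mid X\bigr)\Bigr)\to\exp\Bigl(-\int_\R(1-e^{-f(x)})e^{-x}dx\Bigr).
\]
This is the asserted Poisson convergence. Likewise $\prod_i(1-\pi_i(x))\to\Lambda(x)$, and the convergence is uniform because $\Lambda$ is continuous. This proves \eqref{main}. The ordered points of the limit process are $-\ln\Gamma_j$, where the $\Gamma_j$ are the arrival times of a unit Poisson process. The variables $j\ln(\Gamma_{j+1}/\Gamma_j)$ are independent unit exponentials, which gives the statement on the spacings. \QED

\medskip\noindent\textsc{Proof of Theorems} \ref{thPOT} \textsc{and} \ref{thMain}.
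Positive definiteness gives $\limsup\rho(n)\ge0$, so $\alpha_0\le1$. Under \eqref{sep}, Assumption B holds for any $k\to\infty$ with $k/n\to0$, with any $\alpha\in(0,\alpha_0)$, $\bar\alpha=2$ and a bounded $D$. If $\rho(n)\to0$, then $\alpha$ and $\bar\alpha$ can both be taken arbitrarily close to $1$. So Theorem \ref{thPOT} follows from Theorem \ref{thArr}(a). Under Assumption A the sequence $k=\lceil1/\OF(1-1/\ln n)\rceil$ tends to infinity and grows at most like a power of $\ln n$. So Theorem \ref{thMain} follows from Theorem \ref{thArr}(b). \QED

\end{document}
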